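\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}

\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\ideaproof}{\noindent\textit{Idea of the proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\tO}{\widetilde O}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\phase}[1]{\smallskip\noindent\underline{#1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\polylog}{polylog}

\title{\textbf{Distributed Detection of Many Communities in Sparse Dynamic Graphs: A Time--Bandwidth Trade-off}}
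\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clementi, Di Ianni, Gambosi, Natale and Silvestri showed that label propagation finds a constant number of communities in a sparse dynamic random graph in logarithmic time, whenever the inner and outer edge probabilities satisfy $p/q\ge n^b$ for a constant $b>0$. We ask how many communities such a gap can support.

Consider $k$ communities of size $m=n/k$ and independent snapshots with $p=\Theta(1/m)$ and $d=nq\ge1$. Messages have $B\ge\log_2 n$ bits. If $d^4B^2\le m/n^{\Omega(1)}$, we prove that every protocol needs $\Omega(d^{1/(1+O(\lambda))}\log n)$ steps, where $\lambda=\log(Bd)/\log n$, even to correlate with the partition. The bound is unconditional and allows identifiers, shared randomness, and unlimited local memory and computation.

We complement it with two protocols. The first takes $d\polylog n$ steps when $p\ge2q$. So, with polylogarithmic messages and $0<b<1$, a gap $n^b$ supports $n^b$ communities in polylogarithmic time, while $n^{b+\delta}$ communities need polynomial time for every small $\delta>0$. The second works when $k\ge n^{1/2+\Omega(1)}$, $d$ is a small power of $n$, and $B$ is at most a small power of $n$. It propagates labels and beats the Kesten--Stigum time $d$ by a polynomial factor. In that range the optimal time is $d^{1/(1+\Theta(\lambda))}$.
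\end{abstract}

\section{Introduction}

In an opportunistic network, a device learns about its community only from the few bits it exchanges during chance meetings. When there are many communities, a device may be far more likely to meet a given friend than a given stranger, and still spend almost all of its meetings with strangers. This paper measures the time that these meetings cost.

\head{The Dynamic Planted Partition Model.}
The node set $[n]$ is split uniformly at random into $k\ge2$ communities $V_1,\dots,V_k$ of size $m=n/k$. We write $\sigma_v$ for the community of $v$. At each step a fresh snapshot is drawn, in which each pair is an edge independently, with probability $p$ inside a community and $q\le p$ across communities. We consider the sparse case and set
\[ p=\frac am \quad(a>0\text{ a constant}),\qquad d=nq=\frac{ak}{p/q}. \]
In one step a node meets about $a$ friends and $\Theta(d)$ strangers. A labeling $Z$ of the nodes is \emph{good} if $Z(u)=Z(v)$ holds exactly when $\sigma_u=\sigma_v$.

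Nodes share a clock and know the parameters. In a \emph{protocol with $B$-bit messages}, the endpoints of each current edge exchange at most $B$ bits. The exchange may be interactive, and it depends only on what the two nodes knew at the beginning of the step. In the lower bound, nodes also have identifiers, which their neighbors see for free, as well as shared randomness and unlimited memory and computation. Our protocols need only private coins. ``W.h.p.'' means with probability $1-n^{-\Omega(1)}$.

\head{Distributed Protocols.}
Clementi et al.\ \cite{CDGNS} introduced this problem. For $p/q\ge n^b$, with any constant $b>0$, their label propagation protocol finds a good labeling in $O(\log n)$ steps, provided that $k$ is a constant. Their lower bound $\Omega(\log n)$ comes from nodes that stay isolated, and we know of no stronger published bound for this problem. Later work used averaging and Oja's iteration, on static graphs \cite{BCNPT} and, for two communities, under random pairwise meetings \cite{BCM,MMM}. These protocols can work with a constant ratio $p/q$.

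\head{Many Communities: Centralized Algorithms.}
After $T$ steps a node has had about $aT$ useful meetings among $dT$. The signal-to-noise ratio is $(aT)^2/(dT)$, so the \emph{Kesten--Stigum threshold} \cite{DKMZ} is reached at time $T=\Theta(d)$. This is not a statistical limit. For $p\ge 2q$ and $m\ge n^{\Omega(1)}$, maximum likelihood recovers the partition from the union of $O(\log n)$ snapshots \cite{CX}, and for $d\ge1$ nodes with unbounded messages can simply flood these snapshots.

The threshold is believed to be a computational limit when $k\ll\sqrt n$. Chin, Mossel, Sohn and Wein \cite{CMSW} proved this for low-degree polynomials. They also discovered that efficient algorithms cross the threshold in sparse graphs when $k\gg\sqrt n$; see also \cite{CGV}. Low-degree bounds do not constrain nodes that compute arbitrary functions, and above $\sqrt n$ they suggest no barrier at time $d$.

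\head{Our Contribution.}
We show that short messages create such a barrier, on both sides of $\sqrt n$. Let $u$ and $v'$ be independent uniform nodes, and let $v$ be uniform in the community of $u$. The \emph{score} of a labeling is
\[ \sA(Z)=\Prob{Z(u)=Z(v)}-\Prob{Z(u)=Z(v')}. \]
It is nonnegative by convexity, and it equals $1-1/k$ for a good labeling.

\begin{theorem}\label{thm:lower}
Fix $a>0$ and $0<\epsilon<1$. Suppose that $d\ge1$, $B\ge\log_2n$ and $d^4B^2\le mn^{-\epsilon}$. Put $\lambda=\ln(Bd)/\ln n$ and $C=4000/\epsilon$. There is $c_0=c_0(a,\epsilon)>0$ such that every protocol with $B$-bit messages that stops within
\[ c_0\,d^{1/(1+C\lambda)}\ln n \]
steps has expected score $O(1/\log n)$. In particular, it finds a good labeling with probability $O(1/\log n)$.
\end{theorem}

For $B,d\le e^{\sqrt{\ln n}}$ the bound is $\Omega(d\log n)$. The next theorem matches it up to a polylogarithmic factor.

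\begin{theorem}\label{thm:avg}
If $m\ge n^{\Omega(1)}$ and $0\le q\le p/2$, a protocol with $O(\log^2n)$-bit messages finds a good labeling w.h.p.\ in $O((1+d)\log^6n)$ steps.
\end{theorem}

These two theorems say how far the number of communities in \cite{CDGNS} can grow. Assume $m\ge n^{\Omega(1)}$, $p\ge2q$ and $d^4\le m/n^{\Omega(1)}$. Then polylogarithmic time with polylogarithmic messages is possible \emph{if and only if} $k\le(p/q)\polylog n$. If $p/q=n^b$ with $0<b<1$, and $k=n^{b+\delta}$ with $0<\delta<(1-b)/5$, such messages force time $n^{\Omega(1)}$.

The loss in the exponent of Theorem~\ref{thm:lower} cannot be removed.

\begin{theorem}\label{thm:lpa}
Let $k=n^\alpha$ and $d=n^\delta$, where the constants $\alpha$, $\delta>0$ and $\beta\ge0$ satisfy
$2\beta+4\delta<\min\{1-\alpha,\,2\alpha-1\}$. Put $\lambda=\beta+\delta$. A protocol with messages of $n^\beta\polylog n$ bits finds a good labeling w.h.p.\ in $O(d^{1/(1+\lambda/4)})$ steps.
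\end{theorem}

Theorem~\ref{thm:lower} applies throughout this range, so the optimal time there is $d^{1/(1+\Theta(\lambda))}$, with a constant between $1/4$ and $C$ that we do not determine. Already for $\beta=0$, label propagation beats the Kesten--Stigum time by a polynomial factor.

\subsection{A Restricted Setting: Overview}

We first prove the lower bound under two restrictions. A node has an $M$-bit state, and the states it meets are, up to a small error, independent samples from the state distributions of the communities. Section~\ref{sec:general} removes both restrictions.

With few communities, information about the sender is damped quadratically when a message is diluted among messages from strangers, as in broadcasting on trees \cite{EKPS}. With many communities this fails, because a message can name a community. Suppose that a fraction $y$ of the nodes hold a community name, which is their own with probability $\pi$. Forwarding multiplies $y$ by about $d$ and $\pi$ by about $a/d$. The statistical distance between communities is about $y\pi$, so it is not damped at all.

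What stops this process is the cost of carrying the names. We therefore compare what a summary $U$ of a node's state reveals about its \emph{community}, in total variation, with what $U$ reveals about the \emph{state}, in mutual information. The second quantity is a budget that all the inputs of a node have to share. With a suitable exponent on the budget, the ratio grows by a factor of only $1+O(d^{-\rho})$ per step, to first order, for any $\rho<1$. Ratios of this kind are familiar from strong data processing inequalities \cite{AGKN,BGMNW}.

Two difficulties remain. A node that hears the same name twice learns much more than the first-order calculation predicts, and this forces $\rho$ away from $1$. Also, a protocol may spend its whole bandwidth on a few communities. We discard such communities as they appear, and each time we restart the analysis from step $0$ on the remaining ones.

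\section{A Restricted Setting: Formal Description}\label{sec:restricted}

Throughout the lower bound, $d\ge1$, $n$ is large, and $\|\cdot\|$ is the $\ell_1$ norm. We put $a'=m(p-q)/(1-q)\le a$. For $0<\rho<1$, let
\[ r=1+\rho,\qquad s=1-\frac1r\le\frac12,\qquad \gamma=a(1+2a)\,d^{-\rho}. \]
Hidden constants never depend on $\rho$.

An \emph{update rule} $F$ maps a state and a set of states to a new state. Given a distribution $\nu$ and a finite measure $\eta$ on states, $F(\nu,\eta)$ denotes the law of the new state when the old state has law $\nu$ and the set consists of the points of an independent Poisson process of intensity $\eta$.

\begin{definition}\label{def:ideal}
Let $\mu_c^t$, for $c\in[k]$ and $0\le t\le T$, be distributions on $\{0,1\}^M$, and let $\mu^t=\avg_c\mu_c^t$. They form a \emph{$\xi$-ideal process} if there are update rules $F_t$ such that
\[ \avg_c\|\mu_c^0-\mu^0\|\le\xi,\qquad
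\avg_c\big\|\mu_c^{t+1}-F_t(\mu_c^t,\ a'\mu_c^t+d\mu^t)\big\|\le\xi\quad(0\le t<T). \]
\end{definition}

\phase{The Potential.}
A \emph{channel} $K$ assigns to each state $x$ a distribution $K_x$ on some finite set. For a signed measure $\nu$ we write $K\nu=\sum_x\nu(x)K_x$. The mutual information between an input of law $\mu$ and the output is $I(\mu,K)=\sum_x\mu(x)\KL(K_x\|K\mu)$.

\begin{definition}
The \emph{potential} $\Psi$ of a family of distributions $(\mu_c)_{c\in L}$ with average $\mu$ is the least number such that
\[ \avg_{c\in L}\|K\mu_c-K\mu\|\le\Psi\cdot I(\mu,K)^s\qquad\text{for every channel }K. \]
\end{definition}

\phase{One Step.}
The following estimate involves neither $k$ nor $M$.

\begin{lemma}\label{lem:step}
Let $(\mu_c)_{c\in L}$ have average $\mu$ and potential $\Psi$, with $\|\mu_c-\mu\|\le\zeta\le1$ for all $c\in L$. Let $\eta$ be a finite measure with $\eta\ge(d/2)\mu$ pointwise. If the distributions $(\mu'_c)_{c\in L}$ satisfy $\avg_c\|\mu_c'-F(\mu_c,a'\mu_c+\eta)\|\le\xi$, then their potential satisfies
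\[ \Psi'\le(1+\gamma)\Psi+O\Big(\big(d^\rho(\xi+\zeta^2)\big)^{1/r}\Big). \]
\end{lemma}

\ideaproof (See App.~\ref{app:step} for the proof.) Expand the law of a node's inputs around the product law in which all inputs come from $\mu$. Each linear term is controlled by $\Psi$ and by the information that $U$ carries about one input. These informations add up to at most the information about the new state, and H\"older's inequality combines the terms. The rest of the expansion has mass $O(\zeta^2)$. \qed

\phase{The Whole Process.}
Iterating Lemma~\ref{lem:step} gives the lower bound in the restricted setting. The proof is in App.~\ref{app:ideal}.

\begin{theorem}\label{thm:ideal}
Let $P=(dM)^\rho\ln^2n$. Suppose that $\xi\ge1/n$, $\xi^{1-\rho}\le P^{-50}$ and $T\le\ln(1/\xi)/(10\gamma)$. Then every $\xi$-ideal process satisfies $\avg_c\|\mu_c^T-\mu^T\|=O(1/\log n)$.
\end{theorem}

\section{The General Setting}\label{sec:general}

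\head{Removing the Independence Assumption.}
In an \emph{$M$-bit system}, node $v$ has a state $X_v^t\in\{0,1\}^M$, where $M\ge\log_2 n$. The initial state is a function of $v$. The state $X_v^{t+1}$ is obtained by applying a fixed rule $F_t$ to $X_v^t$ and the set of states of the current neighbors. The output is a function of $X_v^T$.

The states of such a system may be strongly dependent. We remove most of the dependence by revealing the histories of some random members of every community. This is the pinning method of \cite{Mon,RT}. The next lemma is proved in App.~\ref{app:pin}.

\begin{lemma}\label{lem:pin}
For every $M$-bit system there is a random variable $W$ with the following properties. Let $\mu_c^t$ be the conditional law, given $W$, of the state at time $t$ of a fresh uniform member of $V_c$.
\begin{enumerate}
\item Each of the $T+1$ left-hand sides in Definition~\ref{def:ideal} has expectation $O\big((d(T+1)M)^{1/2}m^{-1/4}\big)$.
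\item The expected score is at most $\E\avg_c\|\mu_c^T-\mu^T\|$.
\end{enumerate}
\end{lemma}

\head{Removing the Memory Bound: Proof of Theorem~\ref{thm:lower}.}
Set
\[ \rho=\frac1{1+C\lambda},\qquad\xi=n^{-\epsilon/10},\qquad T=\left\lfloor\frac{\ln(1/\xi)}{10\gamma}\right\rfloor=\Theta(d^\rho\log n). \]
It suffices to consider protocols that run for exactly $T$ steps. Fix all their random bits. The behavior of a node is then determined by its identifier and by the list, for each past step, of its neighbors and of the bits exchanged with them. With probability $1-O(1/n)$ all degrees are $O(d\log n)$. On that event the protocol agrees with an $M$-bit system, where $M=O(TdB\log n)$. So it is enough to bound the score of this system.

We have $\rho\lambda=(1-\rho)/C$, and hence $T\le n^{1/C+o(1)}$. Therefore
\[ (d(T+1)M)^2\le d^4B^2n^{4/C+o(1)}\le m\,n^{-\epsilon+4/C+o(1)}. \]
By Lemma~\ref{lem:pin} and Markov's inequality, the laws $\mu_c^t$ form a $\xi$-ideal process except with probability $(T+1)\,n^{-\epsilon/4+1/C+o(1)}/\xi\le n^{-\epsilon/10}$.

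It remains to check that $\xi^{1-\rho}\le P^{-50}$. Since $B\ge\ln n$, we have $dM\le(Bd)^4$ and $\lambda\ln n\ge\ln\ln n$. Also $1-\rho\ge\frac12\min\{1,C\lambda\}$, so $\ln\ln n\le\frac2C(1-\rho)\ln n$ for large $n$. It follows that
\[ \ln P\le4\rho\lambda\ln n+2\ln\ln n\le\frac8C(1-\rho)\ln n=\frac{1-\rho}{50}\ln\frac1\xi . \]
Theorem~\ref{thm:ideal} and the second part of Lemma~\ref{lem:pin} give expected score $O(1/\log n)$. Scores are nonnegative and a good labeling has score at least $1/2$, which gives the last claim. \qed

\section{The Protocols}\label{sec:protocols}

Both protocols compute \emph{signatures}, from which any two nodes can tell whether they belong to the same community. This is enough. Each node draws a random name of $4\lceil\log_2n\rceil$ bits, and the names are distinct w.h.p. Nodes then flood the smallest name, accepting it only from friends. By the Chernoff bound, each window of $\lceil\ln^2n\rceil$ steps w.h.p.\ doubles the informed part of every community or completes it. A good labeling is reached after $O(\log^3n)$ steps.

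\head{Averaging.}
The protocol of Theorem~\ref{thm:avg} adapts the use of averaging from random signs, with parallel copies as signatures, from \cite{BCNPT,BCM}. Let $\tau=\lceil(1+d)\ln^5n\rceil$ and $a_1=m(p-q)\in[a/2,a]$. Suppose that each node $v$ holds a number $x_v$. In a fresh window of $\tau$ steps it can compute
\[ (Ax)_v=p\,x_v+\frac1\tau\sum_{t}\ \sum_{u\text{ adjacent to }v\text{ at step }t}x_u. \]
Starting from independent uniform signs, the nodes repeat the following update $\lceil\log_2n\rceil$ times.
\begin{itemize}
\item If $d\ge1/\ln n$, they compute $y=x-Ax/(d+a_1)$ and then $x'=\frac{d+a_1}{da_1}Ay$.
\item If $d<1/\ln n$, they compute $x'=Ax/a_1$.
\end{itemize}
They run $\Theta(\log n)$ copies in parallel, with independent initial signs. Two nodes declare themselves friends if their final values differ by less than $1/(2\sqrt m)$ in every copy. The analysis is in App.~\ref{app:avg}.

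\head{Label Propagation with Confirmation.}
In the protocol of Theorem~\ref{thm:lpa}, a node trusts a label only if it arrives in two independent floods. Two routes between the same nodes form a cycle, so this is a distributed relative of the use of sparse subgraphs above $\sqrt n$ in \cite{CMSW,CGV}. The point is to keep the floods within the bandwidth. Put
\[ w=n^\beta,\qquad\rho=\frac1{1+\lambda/4},\qquad\tau=\lceil d^\rho\rceil,\qquad D=d\tau. \]

\phase{Phase 1: Sources.}
As in \cite{CDGNS}, sources elect themselves at random, here with probability $\ln^2n/m$. A source uses its name as a label and is the first \emph{seed} of that label. Its community is the \emph{home} of the label.

\phase{Phase 2: Growth.}
This phase is a sequence of stages. Each stage has a parameter $j\in[1,m]$, the intended number of seeds per label. Initially $j=1$. Let $h\ge0$ be the largest integer with $jD^h\le mw\sqrt\tau$, and let
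\[ \varphi=\min\{1,\ mw/(jD^h)\}\in[\tau^{-1/2},1]. \]
A \emph{flood} has $h+1$ hops. The first hop lasts $\lceil\varphi\tau\rceil$ steps and the others last $\tau$ steps.
\begin{itemize}
\item During hop $1$, each node sends to all its neighbors the labels of which it is a seed.
\item During hop $i>1$, it sends the labels that it received during hop $i-1$.
\end{itemize}
A stage consists of two successive floods from the same seeds. The new seeds of a label are the nodes that receive it in the last hop of both floods. The next parameter is
\[ j'=\min\{m,\ (\varphi j\tau^{h+1})^2/m\}. \]
The phase ends after one stage has been run with $j=m$.

\phase{Phase 3: Signatures.}
Phases 1 and 2 are executed three times. Two nodes declare themselves friends if, in each execution, they end as seeds of a common label.

\smallskip
App.~\ref{app:lpa} shows that there are $O(1)$ hops in all, that no node has to send more than $w\polylog n$ labels at a time, and that each label has seeds in only $\polylog n$ communities.

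\section{Conclusions}

In the range of Theorem~\ref{thm:lower}, the cost of community detection with short messages is governed by the number $d$ of strangers met per step, however large the ratio $p/q$ is. Three questions remain. The first is the exact constant in the exponent $1/(1+\Theta(\lambda))$. The second is whether the exponent equals $1$ for all $k\ll\sqrt n$, as the low-degree bounds of \cite{CMSW} suggest. The third is the range $d^4B^2>m$, in which our lower bound does not apply.

\appendix

\section{Useful Tools}

Entropies are in nats. We use the following standard facts.

\begin{fact}[\cite{CT}]\label{f:info}
(i) $\|\nu-\nu'\|^2\le2\KL(\nu\|\nu')$ (Pinsker's inequality).
(ii) $I(\mu,K)\le\sum_x\mu(x)\KL(K_x\|\omega)$ for every distribution $\omega$.
(iii) If $Y_0,\dots,Y_N$ are independent, then $\sum_iI(Y_i;U)\le I(Y_0,\dots,Y_N;U)$.
\end{fact}

\begin{fact}[Shearer's inequality \cite{CGFS}]\label{f:shearer}
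Let $N_1,\dots,N_n$ be subfamilies of a finite family of independent discrete variables, each variable lying in exactly two of them. Then $\sum_vI(N_v;W)\le2H(W)$ for every discrete $W$.
\end{fact}

\begin{fact}[Chernoff bound]\label{f:chernoff}
Let $X$ be a sum of independent terms in $[0,u]$. With probability $1-n^{-\omega(1)}$,
\[ \tfrac12\E X-u\ln^2n\le X\le2\E X+u\ln^2n. \]
The same holds if the terms are functions of independent variables, each of which affects at most two terms \cite{Fin,GLSS}.
\end{fact}

\begin{lemma}\label{lem:holder}
Let $\mu$ be a distribution, $K$ a channel, and $g(x)=\|K_x-K\mu\|$. For every function $f$ with values in $[0,2]$,
\[ \E_\mu[fg]\le4\,(\E_\mu f)^{1/r}I(\mu,K)^s. \]
Consequently, every family with average $\mu$ has potential at most $4(\avg_c\|\mu_c-\mu\|)^{1/r}$.
\end{lemma}

\proof
We have $f^r\le2^rf$. Since $g\le2$ and $1/s\ge2$, Pinsker's inequality gives $g(x)^{1/s}\le2^{1/s}\KL(K_x\|K\mu)$. H\"older's inequality with exponents $r$ and $1/s$ proves the first claim. For the second, write
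\[ K(\mu_c-\mu)=\sum_x(\mu_c-\mu)(x)\,(K_x-K\mu) \]
and take $f=\avg_c|\mu_c-\mu|/\mu\le2$ on the support of $\mu$. \qed

\section{Proofs of the Lower Bound}

\subsection{One Step: Proof of Lemma~\ref{lem:step}}\label{app:step}

\phase{Linearization.}
Put $\Delta_c=\mu_c-\mu$, $d_1=a'+d/2$ and $\theta=a'/d_1$. Then
\[ a'\mu_c+\eta=d_1(\mu+\theta\Delta_c)+\big(\eta-(d/2)\mu\big),\qquad d_1\theta^r=a'\theta^\rho\le\gamma. \]
Let $Q_c$ be the law of the tuple $Y=(Y_0,\dots,Y_N)$, where $N$ is Poisson with mean $d_1$ and, given $N$, the coordinates are independent, with $Y_0\sim\mu_c$ and $Y_i\sim\mu+\theta\Delta_c$ for $i\ge1$. Let $G$ be the channel that adds to $Y_1,\dots,Y_N$ an independent Poisson process of intensity $\eta-(d/2)\mu$ and applies $F$ with old state $Y_0$. It does not depend on $c$, and $F(\mu_c,a'\mu_c+\eta)=GQ_c$.

Let $Q$ be the law of $Y$ when all coordinates have law $\mu$. Expanding the products gives $Q_c=Q+\sL\Delta_c+R_c$, where $\sL\Delta_c$ collects the terms with exactly one factor $\Delta_c$. The map $\sL$ is linear, and
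\[ \|R_c\|\le\E\big[(1+\zeta)(1+\theta\zeta)^N-1-\zeta-N\theta\zeta\big]=(1+\zeta)e^{a'\zeta}-1-\zeta-a'\zeta=O(\zeta^2). \]
With $\nu=GQ$ we can therefore write
\[ \mu'_c=\nu+G\sL\Delta_c+E_c. \]
Each signed measure $E_c$ has total mass zero, and $e=\avg_c|E_c|$ satisfies $\|e\|\le\xi+O(\zeta^2)$. Let $\mu'=\avg_c\mu'_c$ and $\bar E=\avg_cE_c$. Since $\avg_c\Delta_c=0$, we get
\begin{equation}\label{eq:lin}
|\mu'-\nu|\le e\ \text{ pointwise},\qquad \mu_c'-\mu'=G\sL\Delta_c+E_c-\bar E.
\end{equation}

\phase{The linear term.}
We claim that every channel $K^*$ satisfies
\begin{equation}\label{eq:first}
\avg_c\|K^*G\sL\Delta_c\|\le(1+\gamma)^{1/r}\,\Psi\,I(\nu,K^*)^s.
\end{equation}
Draw $Y\sim Q$, pass it through $G$ to get $X'$, and pass $X'$ through $K^*$ to get $U$. Let $K_{N,i}$ be the channel from $Y_i$ to $U$ given $N$, with the other coordinates drawn from $\mu$. Put $I_{N,i}=I(\mu,K_{N,i})$. By Fact~\ref{f:info}(iii) and data processing,
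\[ \E\sum_{i=0}^NI_{N,i}\le I(Y;U\mid N)\le I(Y;U)\le I(X';U)=I(\nu,K^*). \]
By the definition of $\sL$,
\[ K^*G\sL\Delta_c=\E\Big[K_{N,0}\Delta_c+\theta\sum_{i=1}^NK_{N,i}\Delta_c\Big]. \]
We apply the definition of $\Psi$ to each term, and then H\"older's inequality, first over $i$ and then over $N$:
\begin{align*}
\avg_c\|K^*G\sL\Delta_c\|
&\le\Psi\,\E\Big[I_{N,0}^s+\theta\sum_{i=1}^NI_{N,i}^s\Big]
\le\Psi\,\E\Big[(1+N\theta^r)^{1/r}\Big(\sum_{i=0}^NI_{N,i}\Big)^s\Big]\\
&\le\Psi\,(1+d_1\theta^r)^{1/r}I(\nu,K^*)^s.
\end{align*}
This proves (\ref{eq:first}).

\phase{Passing from $\nu$ to $\mu'$.}
Fix a channel $K$, and put $I=I(\mu',K)$ and $g(x)=\|K_x-K\mu'\|$. Let $\gamma_1=\min\{1,\gamma\}$ and $\sB=\{x:e(x)>\gamma_1\mu'(x)\}$. Define $K^*_x=K\mu'$ for $x\in\sB$, and $K^*_x=K_x$ otherwise. Outside $\sB$ we have $\nu\le(1+\gamma)\mu'$ by (\ref{eq:lin}). So Fact~\ref{f:info}(ii), with $\omega=K\mu'$, gives $I(\nu,K^*)\le(1+\gamma)I$. By (\ref{eq:lin}),
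\[ K(\mu'_c-\mu')=K^*G\sL\Delta_c+(K-K^*)(\mu_c'-\mu')+K^*(E_c-\bar E). \]
We bound the average norm of each term.
\begin{itemize}
\item The first is at most $(1+\gamma)\Psi I^s$, by (\ref{eq:first}) and $1/r+s=1$.
\item The second is at most $2\sum_{x\in\sB}\mu'(x)g(x)$, since $\avg_c|\mu'_c-\mu'|\le2\mu'$.
\item The third is at most $2\sum_{x\notin\sB}e(x)g(x)$. Indeed, $E_c-\bar E$ has mass zero, so we may subtract $K\mu'$ from every $K_x^*$.
\end{itemize}
Let $f=\min\{1,e/(\gamma_1\mu')\}$ on the support of $\mu'$. The last two bounds add up to at most $2\E_{\mu'}[fg]$. By Lemma~\ref{lem:holder}, this is at most $8(\|e\|/\gamma_1)^{1/r}I^s$. Since $1/\gamma_1=O(d^\rho)$, the lemma follows. \qed

\subsection{The Whole Process: Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

For $t\le T$ put $\psi_t=\xi^{2/5}(1+2\gamma)^t$ and $\zeta_t=P\psi_t$. The hypotheses give $\psi_t\le\xi^{1/5}$ and $\zeta_t\le P^{-9}$. Call a set $L\subseteq[k]$ \emph{$t$-quiet} if $|L|\ge k/2$ and
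\[ \|\mu_c^i-\mu_{c'}^i\|\le\zeta_i\qquad\text{for all }c,c'\in L\text{ and all }i<t. \]

We first show that if $L$ is $t$-quiet and $t\le T$, then the potential $\Psi_i$ of $(\mu_c^i)_{c\in L}$ is at most $\psi_i$ for every $i\le t$. The set $L$ stays fixed during this induction on $i$. Write $\mu_L^i=\avg_{c\in L}\mu_c^i$. Averaging over $L$ instead of $[k]$ at most doubles the errors in Definition~\ref{def:ideal}. Hence $\avg_{c\in L}\|\mu_c^0-\mu_L^0\|\le4\xi$, and Lemma~\ref{lem:holder} gives $\Psi_0\le8\sqrt\xi\le\psi_0$.

For $i<t$ we have $d\mu^i\ge(d/2)\mu_L^i$, and $\|\mu_c^i-\mu_L^i\|\le\zeta_i$ for $c\in L$. So Lemma~\ref{lem:step} applies with $\eta=d\mu^i$ and error $2\xi$. We use $d^\rho\le P$, $1/\gamma=O(P)$, $1/2\le1/r\le1$ and $2/r-1\ge(1-\rho)/2$. The additive term of the lemma, divided by $\gamma\psi_i$, is
\[ O\left(\frac{P^2\big(\xi^{1/2}+P^2\psi_i^{2/r}\big)}{\psi_i}\right)
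=O\big(P^2\xi^{1/10}+P^4\xi^{(1-\rho)/10}\big)=O(1/P). \]
Thus $\Psi_{i+1}\le(1+2\gamma)\psi_i=\psi_{i+1}$, as required.

Next we construct sets $[k]=L_0\supseteq L_1\supseteq\dots\supseteq L_{T+1}$ such that $L_t$ is $t$-quiet. Given $L_t$, we apply the bound $\Psi_t\le\psi_t$ to the identity channel, whose information is at most $M$:
\[ \avg_{c\in L_t}\|\mu_c^t-\mu_{L_t}^t\|\le\psi_tM^s\le\psi_tM^\rho. \]
Let $L_{t+1}$ consist of the $c\in L_t$ for which this distance is at most $\zeta_t/2$. By Markov's inequality, at most $2kM^\rho/P=2k/(d^\rho\ln^2n)$ communities are discarded. Since $T+1=O(d^\rho\log n)$, only $O(k/\log n)$ are discarded in all. In particular $|L_{t+1}|\ge k/2$, so $L_{t+1}$ is $(t+1)$-quiet. Finally,
\[ \avg_{c\in[k]}\|\mu_c^T-\mu^T\|\le\avg_{c,c'\in[k]}\|\mu_c^T-\mu_{c'}^T\|\le\zeta_T+O(1/\log n)=O(1/\log n). \]
\qed

\subsection{Dealing with Dependence: Proof of Lemma~\ref{lem:pin}}\label{app:pin}

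Put $H_0=(T+1)M$ and $J=\lceil d\sqrt m\rceil$. We may assume $dH_0\le\sqrt m$, since otherwise the first claim is trivial. One \emph{round} of pinning picks an independent uniform member $u$ of each community and records $(X_u^0,\dots,X_u^T)$. Let $W_j$ be the record of $j$ independent rounds, so that $H(W_j)\le kjH_0$. Let $W=(j,W_j)$, with $j$ uniform in $[J]$.

\phase{The initial state.}
There are at least $k^n/(n+1)^k$ balanced maps $\sigma:[n]\to[k]$. Let $v$ be a fresh uniform node. Then $\sigma_v$ is uniform given $W$, and $X_v^0$ is a function of $v$. Hence
\[ I(\sigma_v;X_v^0\mid W)\le\ln k-\frac1n\sum_{u}H(\sigma_u\mid W)\le\ln k-\frac{H(\sigma)-kJH_0}n\le\frac{\ln(n+1)+JH_0}m. \]
By Pinsker's inequality, $\E\avg_c\|\mu_c^0-\mu^0\|=O(\sqrt{JH_0/m})$.

\phase{One transition.}
We generate snapshot $t+1$ as the union of two independent graphs. \emph{Background} edges appear on all pairs with probability $q$, and \emph{inner} edges appear within communities with probability $a'/m$. We change the joint law of $W$, $\sigma_v$ and the inputs of $v$ in three moves, and bound the cost of each in total variation.

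First, let $\Pi$ consist of $\sigma$ and all states at time $t$. Let $N_u$ list the edge variables of both kinds at node $u$ in snapshot $t+1$. Given $\Pi$, the edge variables are independent. So Fact~\ref{f:shearer} yields
\[ \frac1n\sum_uI(N_u;W_j\mid\Pi)\le\frac{2kJH_0}n=\frac{2JH_0}m. \]
At cost $O(\sqrt{JH_0/m})$, we may therefore replace $N_v$ by a copy that is independent of $W$ given $\Pi$.

Second, we replace each edge indicator in this copy by a Poisson variable with the same mean, and we allow $v$ to be its own neighbor. The cost is at most
\[ m(a'/m)^2+nq^2+a'/m+q=O(d/m). \]
Now $v$ sees a Poisson$(a')$ number of fresh uniform members of its community, and a Poisson$(d)$ number of fresh uniform nodes.

Third, we condition on $\sigma_v$, on these two numbers, and on the communities of the background neighbors. These data are independent of $(W,\Pi)$. If there are $\ell$ neighbors, the inputs $Y_0,\dots,Y_\ell$ are the states of fresh members of prescribed communities $c_0,\dots,c_\ell$. Let $h_c(j)\in[0,M]$ be the conditional entropy, given $W_j$, of the time-$t$ state of a fresh member of $V_c$. The inputs $Y_0,\dots,Y_{i-1}$ can be realized as part of $\ell$ further rounds of pinning. Therefore
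\[ I(Y_i;Y_0,\dots,Y_{i-1}\mid W_j)\le h_{c_i}(j)-h_{c_i}(j+\ell). \]
The average of the right side over $j\in[J]$ telescopes to at most $\ell M/J$. We sum over $1\le i\le\ell$. The expected KL divergence of the conditional law of the inputs from $\bigotimes_i\mu_{c_i}^t$ is then at most $\ell^2M/J$. Since $\E\ell=O(d)$, passing to the product law costs $O(d\sqrt{M/J})$.

After the three moves, given $W$ and $\sigma_v=c$, the new state has law $F_t(\mu_c^t,a'\mu_c^t+d\mu^t)$. Before them it had law $\mu_c^{t+1}$. The law of $(W,\sigma_v)$ has not changed. By the choice of $J$, all the costs are $O((dH_0)^{1/2}m^{-1/4})$. This proves the first claim.

\phase{The score.}
Let $S_c$ be the set of final states that give the same output as the first pinned member of $V_c$. This set is determined by $W$. The expected score equals $\E\avg_c[\mu_c^T(S_c)-\mu^T(S_c)]$, which proves the second claim. \qed

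\section{Proofs of the Protocols' Analysis}

\subsection{Averaging: Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Let $\bar x$ be the mean of $x$, and $\bar x_c$ its mean on $V_c$. For $v\in V_c$ we have $\E(Ax)_v=d\bar x+a_1\bar x_c$.

The variable $(Ax)_v$ is a constant plus a sum of independent terms of size at most $\|x\|_\infty/\tau$, with total variance $O((1+d)\|x\|_\infty^2/\tau)$. For the mean of $Ax$ on a community, we group the terms by edge and step; both bounds then shrink by a factor $\Theta(m)$. By Bernstein's inequality, the following holds with probability $1-n^{-5}$. All entries of $Ax$ are within $O(\|x\|_\infty/\ln^2n)$ of their expectations, and all community means are within $O(\|x\|_\infty/(\sqrt m\ln^2n))$ of theirs. We assume this for every window and every copy.

If $d\ge1/\ln n$, it follows that $\|y\|_\infty\le3\|x\|_\infty$ and
\[ (d+a_1)\,\bar y_c=d(\bar x_c-\bar x)+O\Big(\frac{\|x\|_\infty}{\sqrt m\ln^2n}\Big),\qquad
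(d+a_1)\,\bar y=O\Big(\frac{\|x\|_\infty}{\sqrt m\ln^2n}\Big). \]
Moreover $(d+a_1)/(da_1)=O(\ln n)$. Put $\chi=0$ in this case, and $\chi=1+d/a_1=1+O(1/\ln n)$ if $d<1/\ln n$. In both cases, for $v\in V_c$,
\begin{equation}\label{eq:avg}
x'_v=(\bar x_c-\bar x)+\chi\bar x+O\Big(\frac{\|x\|_\infty}{\ln n}\Big),\qquad
\bar x'_c=(\bar x_c-\bar x)+\chi\bar x+O\Big(\frac{\|x\|_\infty}{\sqrt m\ln n}\Big).
\end{equation}

Let $g_c$ be the initial value of $\bar x_c$. W.h.p.\ all the $g_c$ are $O(\sqrt{\ln n/m})$. We claim that after $i$ updates $\|x\|_\infty\le2^{-i}+C_1\sqrt{\ln n/m}$, for a large constant $C_1$. As long as this holds, the norms sum to at most $3$. By (\ref{eq:avg}), each $\bar x_c-\bar x$ then moves by $O(1/(\sqrt m\ln n))$ in total, and $\bar x$ stays $O(\sqrt{\ln n/m})$. The hidden constants do not depend on $C_1$, so the first part of (\ref{eq:avg}) closes the induction.

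After the last update we thus have $x_u-x_v=g_{\sigma_u}-g_{\sigma_v}+o(1/\sqrt m)$ for all $u,v$. For $c\ne c'$, the central limit theorem gives $|g_c-g_{c'}|\ge1/\sqrt m$ with probability at least $1/3$, independently in each copy. With $\Theta(\log n)$ copies, all friendship tests are correct w.h.p. Rounding all values to multiples of $n^{-4}$ adds only $O(n^{-2})$ to the errors in (\ref{eq:avg}), so $O(\log^2n)$ bits per message suffice. The total time is $O(\tau\log n)$. \qed

\subsection{Label Propagation: Proof of Theorem~\ref{thm:lpa}}\label{app:lpa}

The notation $\tO$ hides powers of $\log n$, whose exponents may depend on $\alpha,\beta,\delta$. The hypotheses give $\tau\le d\le m$ and, for some constant $\epsilon'>0$,
\begin{equation}\label{eq:sparse}
(mwD)^2\le n^{1-\epsilon'}.
\end{equation}

\phase{The number of stages.}
Put $\kappa=\tau^2/D=\tau/d\in[d^{\rho-1},1]$. Then
\[ \frac{(\varphi j\tau^{h+1})^2}m=j\cdot\varphi\cdot\frac{\varphi jD^h}m\cdot\tau^2\kappa^h. \]
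If $\varphi<1$, then $\varphi jD^h/m=w$ and $\varphi\ge\tau^{-1/2}$. If $\varphi=1$, the maximality of $h$ gives $jD^h/m>w\sqrt\tau/D$. In both cases the right side is at least $jw\sqrt\tau\,\kappa^{h+1}$.

By (\ref{eq:sparse}), $d^{h+1}\le D^{h+1}\le mwD\sqrt\tau\le n$. Hence $h=O(1)$ and $\kappa^{h+1}\ge n^{-(1-\rho)}=n^{-\rho\lambda/4}$. Since $w\sqrt\tau\ge n^{\rho\lambda/2}$, we get
\[ j'\ge\min\{m,\ jn^{\rho\lambda/4}\}. \]
So there are $O(1)$ stages, and they take $O(\tau)$ steps in all.

\phase{The invariants.}
We show that, with probability $1-n^{-\omega(1)}$, the following properties hold at the start of every stage and at the end of the last one.
\begin{enumerate}
\item[(I1)] Each label has $\Omega(j)$ seeds in its home.
\item[(I2)] Each label has $\tO(j)$ seeds in any one community.
\item[(I3)] Each label has seeds in $\tO(1)$ communities, and each community contains seeds of $\tO(1)$ labels.
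\end{enumerate}
After Phase 1 each community has between $1$ and $2\ln^2n$ sources, so they hold with $j=1$. Assume that they hold at the start of a stage. All estimates below hold with probability $1-n^{-\omega(1)}$ and, unless we say otherwise, follow from Fact~\ref{f:chernoff}.

Let $\tau_i\ge\sqrt\tau$ be the length of hop $i$. Put $\pi_i=\tau_1\cdots\tau_i$, with $\pi_0=1$, and $z_i=j\pi_id^i/m$. The $z_i$ increase, and the choice of $h$ and $\varphi$ gives $z_h=O(w)$ and $z_{h+1}=O(wD)$. In the union of the snapshots of hop $i$, edges are independent. They have probability $\Theta(\tau_i/m)$ inside communities and at most $d\tau_i/n$ across, and all degrees are $O(d\tau_i)$. The \emph{level-$i$ holders} of a label are the nodes that receive it in hop $i$, and its seeds are the level-$0$ holders. Each flood has the following four properties.

\smallskip\noindent
(a) \emph{Each label has $\tO(mz_i)$ level-$i$ holders.} This follows from (I2), (I3) and the degree bound.

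\smallskip\noindent
(b) \emph{Each label has $\tO(j\pi_i)$ level-$i$ holders in any one community.} In expectation, edges inside the community multiply the previous number by $O(\tau_i)$. By (a) and (\ref{eq:sparse}), edges from outside add $\tO(mw)\cdot mD/n=o(1)$.

\smallskip\noindent
(c) \emph{Each label has $\Omega(\min\{m,j\pi_i\})$ level-$i$ holders in its home.} If the previous number is $N\ge1$, then every node of the home, except possibly one, receives the label with probability $\Omega(\min\{1,N\tau_i/m\})$. Each edge affects at most two of these events.

\smallskip\noindent
(d) \emph{Let $\ell_i(v)$ be the number of labels that $v$ holds at level $i$. Then $\ell_i(v)=\tO(1+z_i)$ for all $v$, and $\ell_i$ sums to $\tO(mz_i)$ on each community.} For $i=0$ this follows from (I2) and (I3). Next, $\ell_{i+1}(v)$ is at most the sum of $\ell_i(u)$ over the neighbors $u$ of $v$ in hop $i+1$. This sum has independent terms of size $\tO(1+z_i)$, and its mean is $\tO(z_{i+1})$. Summed over a community and grouped by edge, the terms have the same order of size, and the mean is $\tO(mz_{i+1})$. Since $mz_{i+1}\ge1$, both bounds carry over.

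\smallskip
Only the levels $i\le h$ are forwarded. By (d), messages contain $\tO(w)$ labels. A node that would exceed this bound stays silent; this has probability $n^{-\omega(1)}$.

Now condition on the first flood and on the first $h$ hops of the second. Fix a label and a community. The new seeds are the final holders of the first flood that are reached in the last hop of the second. By (b) and its proof, their expected number is
\[ \tO(j\pi_{h+1})\cdot\tO(j\pi_{h+1}/m)+o(1). \]
It is also at most $m$, so it is $\tO(j')$. In the home it is $\Omega(j')$, by (c) and its proof. Since $j'\ge n^{\Omega(1)}$, (I1) and (I2) are preserved.

\phase{Wrong seeds.}
To prove (I3), condition on the first flood only. Let $Y$ be the set of pairs $(u,v)$, in different communities, such that $u$ is a seed of a label that reached $v$ in the last hop of the first flood. Let $R$ be the set of pairs $(u,v)$ joined by a walk that takes one edge from each hop of the second flood, in order. Say that $V_c$ \emph{points to} $V_{c'}$ if some pair of $Y\cap R$ lies in $V_c\times V_{c'}$. A label can gain a seed in a new community only if a community in which it already has a seed points there. So it suffices to show that every community has fewer than $t=\lceil\ln n\rceil$ outgoing pointers and fewer than $t$ incoming ones.

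Fix $V_c$. It contains $\tO(j)$ seeds. By (a) and (I3), each of them is the first entry of $\tO(mwD)$ pairs of $Y$. By the degree bound, each node is the first entry, and likewise the second entry, of $O(\pi_{h+1}d^{h+1})=O(mwD/j)$ pairs of $R$. Hence there are $\tO((mwD)^2)$ triples $(u,v,v')$ with $u\in V_c$, $(u,v)\in Y$ and $(u,v')\in R$.

Let $g$ be an independent uniform permutation of $[n]$ among those that fix $V_c$ pointwise and map communities to communities. The sets $g(R)$ and $R$ have the same law, so we may use $g(R)$ in place of $R$. If $V_c$ then points to $t$ communities, there are $t$ triples with $g(v'_i)=v_i$, where the $v_i$ lie in distinct communities other than $V_c$. For given triples, this has probability at most $\prod_{i=1}^t1/((k-i)m)\le(2/n)^t$. By the union bound and (\ref{eq:sparse}), the total probability is at most
\[ \big(\tO((mwD)^2)/n\big)^t=n^{-\omega(1)}. \]
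For incoming pointers, each of the $m$ nodes $v\in V_c$ is the second entry of $\tO(wD\cdot j)$ pairs of $Y$, by (d), (I2) and (I3). It is the second entry of $O(mwD/j)$ pairs of $R$. This again gives $\tO((mwD)^2)$ triples, and the same argument applies. So (I3) is preserved.

\phase{The signatures.}
The last stage starts with $\Omega(m)$ seeds of each label in its home. Every hop lasts $n^{\Omega(1)}$ steps, so with probability $1-n^{-\omega(1)}$ every hop delivers the label to the whole home. Thus any two friends end as seeds of a common label.

By (I3), a node ends with $\tO(1)$ labels, and a community shares labels with $\tO(1)$ other communities. By symmetry, two fixed communities share a label with probability $\tO(1/k)$. They do so in all three executions with probability $\tO(1/k^3)$. A union bound over the pairs of communities shows that all friendship tests are correct w.h.p. The final flooding adds $O(\log^3n)=O(\tau)$ steps. \qed

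\end{document}
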